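# Non-convex matrix sensing: A three-halves rank barrier beyond Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stöger and Zhu proved that factorized gradient descent with spectral initialization recovers a positive semidefinite $d\times d$ matrix of rank $r$ and condition number $\kappa$ from $O(\kappa^2rd)$ Gaussian measurements. They asked whether their argument extends to other distributions. We show that the linear dependence on the rank fails for general i.i.d. isotropic sub-Gaussian measurement matrices, and that the correct exponent for this class is $3/2$. Multiplying each Gaussian equation by a suitable factor between $0.99$ and $1.01$, in a way that preserves isotropy, makes the algorithm diverge whenever $rd\ll m\ll r^{3/2}d$. A second example shows that smaller step sizes lead to a long plateau, which lasts $\Omega(r)$ iterations when $m\asymp rd$. Conversely, $O(\kappa^2rd+\kappa r^{3/2}d)$ measurements suffice for every distribution in the class, and both terms in this guarantee are sharp. The lower bounds come from a rank-one spike in the gradient, which arises because the initialization and the descent use the same samples.

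## 1 Introduction

In matrix sensing, one reconstructs a $d\times d$ matrix $X_\star$ of rank $r$ from $m$ linear measurements $y=\mathcal A(X_\star)$. Much of the theory is insensitive to the distribution of the measurements. Every isotropic sub-Gaussian ensemble has the Restricted Isometry Property (RIP) once $m\gtrsim rd$. At this sample size nuclear norm minimization succeeds [3], and the factorized least-squares objective has no spurious local minima [1]. See [8] for landscape results under weaker assumptions.

Convergence rates for gradient descent on the factorized objective are more delicate. With spectral initialization, the RIP-based analysis of Tu et al. [10] requires $m\gtrsim\kappa^2r^2d$. Stöger and Zhu [9] reduced this to $m\gtrsim\kappa^2rd$ by means of virtual sequences. The same bound was subsequently obtained for Riemannian [2] and scaled [7] gradient descent. All three results assume Gaussian measurements, and the extension to other distributions is raised in [9, Section 5].

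In this paper, we determine how far the guarantee of [9] extends to isotropic sub-Gaussian measurements. The worst-case sample complexity over this class is proportional to $r^{3/2}$. In our main examples the ground truth is fixed, the measurements are i.i.d., the RIP constant has the Gaussian order, and the initialization is as accurate as in the Gaussian case. The failure occurs during the descent.

**Organization of the paper:** The rest of this section states the results. Section 2 collects preliminary estimates, which are proved in Appendix A. Section 3 develops the two probabilistic tools. Section 4 proves the main results, and Section 5 discusses their scope.

**Notation:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The space of symmetric matrices is $\mathcal S^d$, and $P^\perp=I-P$ for a projection $P$. The norm $\|Z\|_{(2r)}=(\sum_{i\le 2r}\sigma_i(Z)^2)^{1/2}$ lies between $\|Z\|$ and $\sqrt{2r}\|Z\|$. If $\operatorname{rank}W\le2r$, then
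$$|\langle Z,W\rangle|\le\|Z\|_{(2r)}\|W\|_F,\qquad \|ZW\|_F\le\|Z\|_{(2r)}\|W\|.$$
The constants $C,c>0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute and may change from line to line.

### 1.1 Problem formulation

Let $X_\star=U_\star U_\star^\top$ have rank $r$, where $U_\star\in\mathbb R^{d\times r}$. After rescaling, we assume throughout that its smallest nonzero eigenvalue is $1$, so that $\|X_\star\|=\kappa$. The measurement operator is
$$[\mathcal A(Z)]_i=m^{-1/2}\langle A_i,Z\rangle,\qquad i=1,\dots,m,$$
where $A_1,\dots,A_m\in\mathcal S^d$ are i.i.d. We call their law **admissible** if it is centered and
$$\mathbb E\langle A_i,Z\rangle^2=\|Z\|_F^2,\qquad \|\langle A_i,Z\rangle\|_{\psi_2}\le4\|Z\|_F\qquad\text{for all }Z\in\mathcal S^d .$$
The Gaussian orthogonal ensemble (GOE) used in [9] is the standard Gaussian law on $\mathcal S^d$, and it is admissible.

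We study the algorithm of [9]. Take the $r$ eigenpairs $(\lambda_j,u_j)$ of $\mathcal A^*(y)$ with largest $|\lambda_j|$, and let $U_0$ have columns $|\lambda_j|^{1/2}u_j$. Gradient descent on $\frac14\|y-\mathcal A(UU^\top)\|_2^2$ with step size $\mu>0$ reads
$$U_{t+1}=(I+\mu M_t)U_t,\qquad M_t=\mathcal A^*\mathcal A(\Delta_t),\qquad \Delta_t=X_\star-Y_t,\qquad Y_t=U_tU_t^\top .$$
Let $\operatorname{dist}(U,V)=\min_O\|U-VO\|_F$, the minimum being over orthogonal $O$. For GOE measurements, $m\ge C\kappa^2rd$ and $32\cdot6^{-d}\log(16r)\le\mu\le c/\kappa^2$, the main theorem of [9] gives, with high probability,
$$\operatorname{dist}^2(U_t,U_\star)\le Cr(1-c\mu)^t\qquad\text{for all }t\ge0. \tag{1}$$

All our lower bounds use the following instances.

**Definition 1.1 (Two measurement models).** For $2\le r\le d$ and $\kappa\ge1$, let
$$X_\star=\operatorname{diag}(\underbrace{1,\dots,1}_{\lceil r/2\rceil},\underbrace{\kappa,\dots,\kappa}_{\lfloor r/2\rfloor},0,\dots,0),\qquad v=e_1,\qquad X_\circ=X_\star-vv^\top .$$
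Let $G_i$ be GOE matrices and $\theta_i,s_i$ uniform signs, all independent. For $\varepsilon\in(0,1)$, set
$$g_i=\langle G_i,vv^\top\rangle,\qquad h_i=\frac{\langle G_i,X_\circ\rangle}{\|X_\circ\|_F},\qquad \omega_i=1+\varepsilon\theta_i\mathbf 1\{g_ih_i>0\}.$$
With $J=I-2vv^\top$, the two models are
$$\textbf{Model I: }\ A_i=\sqrt{\omega_i}\,G_i,\qquad\qquad \textbf{Model II: }\ A_i=\sqrt{\omega_i/2}\,(G_i+s_iJG_iJ).$$

Both laws are admissible. They are symmetric under $G_i\mapsto-G_i$, and they are isotropic because $\mathbb E[\omega_i\mid G_i]=1$ and $\mathbb Es_i=0$. Given $s_i$, the variable $|\langle A_i,Z\rangle|$ is at most twice the modulus of a centered Gaussian of variance at most $\|Z\|_F^2$. This gives the $\psi_2$ bound.

### 1.2 Main results: lower bounds

The results are governed by the quantity
$$S:=\frac{\kappa r^{3/2}d}{m}.$$

**Theorem 1.2 (Divergence).** For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that the following holds in Model I with $\kappa=1$. If
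$$m\ge C_\varepsilon rd\qquad\text{and}\qquad \min\{\mu,1\}\,S\ge C_\varepsilon,$$
then $\|U_t\|_F\to\infty$ with probability at least $1-Ce^{-d}$.

For a step size of constant order, Theorem 1.2 covers the whole range $rd\ll m\ll r^{3/2}d$. Model I merely rescales the Gaussian equations, so it does not change their solution set or the output of nuclear norm minimization. Without the rescaling, the iterates satisfy (1).

The next theorem shows that a smaller step size does not restore (1).

**Theorem 1.3 (Plateau).** For every $B\ge1$ there are constants $\varepsilon,c_B\in(0,1)$ and $C_B$ such that the following holds in Model II. Assume
$$m\ge C_B\kappa^2rd,\qquad S\ge C_B,\qquad 6^{-d}\le\mu\le\min\{c/\kappa,\ B/S\}.$$
Then, with probability at least $1-Ce^{-d}$,
$$v^\top U_tU_t^\top v\le2\exp\big(-c_BS\min\{\mu t,1\}\big)\qquad\text{for all }0\le t\le c_BS/\mu .$$

Since $v^\top X_\star v=1$, gradient descent erases an eigendirection that the initialization had found. It does not regain this direction for $\Omega(S/\mu)$ iterations.

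Together, the two theorems cover all step sizes $\mu\ge6^{-d}$ when $\kappa=1$. Indeed, let $B$ be the constant of Theorem 1.2 for $\varepsilon=1/2$, and let $Crd\le m\le cr^{3/2}d$. Then either Model I diverges, or Model II has $\operatorname{dist}(U_t,U_\star)\ge1/2$ at an iteration
$$t\gtrsim S^2=r^3d^2/m^2 .$$
For $m\asymp rd$ this is $\Omega(r)$, whereas $O(\log r)$ iterations suffice in the Gaussian case.

An elementary argument shows that the factor $\kappa^2$ is also needed in this class.

**Proposition 1.4.** In Model II, let $d\ge16r$ and $m\le c\kappa^2rd$. With probability at least $1-Ce^{-c\min\{m,d\}}$, we have $v^\top U_t=0$ for all $t$ and all step sizes.

### 1.3 Main results: a matching upper bound

**Theorem 1.5.** Fix any positive semidefinite $X_\star$ of rank $r$ and any admissible law. Assume
$$m\ge C(\kappa^2rd+\kappa r^{3/2}d)\qquad\text{and}\qquad\mu\le c/\|X_\star\|.$$
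Then, with probability at least $1-Ce^{-d}$, the following hold for all $t\ge0$:

1. $u^\top U_tU_t^\top u\ge1/2$ for every unit vector $u$ in the range of $X_\star$;
2. $\operatorname{dist}^2(U_t,U_\star)\le r(1-\mu/2)^t$.

To our knowledge, the best previous bound covering all admissible laws is the RIP-based bound $m\gtrsim\kappa^2r^2d$ of [10].

Let $m_\star$ be the least $m_0$ such that, for every $m\ge m_0$, both conclusions of Theorem 1.5 hold with probability at least $1/2$. This is required for each admissible law, each rank-$r$ ground truth of condition number at most $\kappa$, and each $\mu\le c/\|X_\star\|$.

**Corollary 1.6.** If $d\ge C$ and $2\le r\le d/16$, then
$$m_\star\asymp\kappa^2rd+\kappa r^{3/2}d .$$
If only (1) is required, with any fixed constants, then the threshold is still at least a constant multiple of
$$\kappa^2rd+r^{3/2}d+\kappa r^{3/2}d/\log r .$$

**Remark 1.7 (Connection to other work).**

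- **Uniform deviations.** Theorem 3.1 of [9] shows that $\mathcal A^*\mathcal A-\mathcal I$ is large on a low-rank matrix chosen after seeing $\mathcal A$. That result limits a proof technique. Our lower bounds concern the actual iterates.
- **Other initializations.** By [10, Theorem 3.2], $O(\log(2r\kappa))$ projected gradient steps before the factorized descent give sample complexity $O(rd)$ under the RIP. Theorem 1.2 shows that one such step is not enough, even for a fixed matrix and i.i.d. measurements. For matrix completion, [4] shows that a factor $\kappa^2$ is needed for the spectral estimate to be accurate.
- **Non-universality.** The device of scaling a Gaussian vector by a function of a few of its coordinates appears in [13, Section 7], for linear regression. The diagonal term in Lemma 3.1 below is analogous to the second-order bias of least squares; see [5]. Adversarial modifications of matrix sensing are studied in [6], but there the RIP may be lost.

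## 2 Preliminaries

Throughout, we write
$$\mathcal E=\mathcal A^*\mathcal A-\mathcal I,\qquad \delta=\sqrt{rd/m},\qquad \zeta=\kappa\delta,\qquad\text{so that}\quad S=\delta\zeta\sqrt r .$$

### 2.1 The Restricted Isometry Property

**Lemma 2.1.** Let the law be admissible and $m\ge Crd$. With probability at least $1-Ce^{-d}$,
$$\|\mathcal E(X_\star)\|\lesssim\zeta,\qquad \|\mathcal E(Z)\|\lesssim\frac{\delta}{\sqrt r}\|Z\|_*\quad\text{for all }Z\in\mathcal S^d, \tag{2}$$
and every $Z\in\mathcal S^d$ of rank at most $4r$ satisfies
$$\|\mathcal E(Z)\|_{(2r)}\lesssim\delta\|Z\|_F,\qquad 0.9\|Z\|_F^2\le\|\mathcal A(Z)\|_2^2\le1.1\|Z\|_F^2. \tag{3}$$

### 2.2 Perturbation bounds

**Lemma 2.2.** Let $Y,Y'\succeq0$ with $\operatorname{rank}Y'\le\operatorname{rank}Y$, and let the nonzero eigenvalues of $Y$ be at least $3/4$. Let $Q$ project onto the range of $Y$. Put $D=Y-Y'$ and $D_\perp=Q^\perp DQ^\perp$. If $\|DQ\|\le1/4$, then
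$$\|D_\perp\|\le2\|DQ\|^2,\qquad\|D_\perp\|_F\le2\|DQ\|\|DQ\|_F,\qquad\|D_\perp\|_*\le2\|DQ\|_F^2 .$$
In particular, $\|D\|\le3\|DQ\|$ and $\|D\|_F^2\le3\|DQ\|_F^2$.

In the next two lemmas, $c_0$ is a small absolute constant, and $X\succeq0$ has rank $\rho\le r$ with nonzero eigenvalues in $[1,\kappa]$. Let $P$ project onto its range, and set
$$\mathcal P(Z)=Z-P^\perp ZP^\perp,\qquad \mathcal K(Z)=XZ+ZX .$$
Thus $\mathcal P$ is the orthogonal projection onto the tangent space at $X$, whose elements have rank at most $2r$. Let $\mathcal H$ keep the $\rho$ eigenvalues of largest modulus of a matrix and replace them by their moduli.

**Lemma 2.3 (Truncation).** Let $F,F'$ be symmetric with spectral norm at most $c_0$. Put $Y=\mathcal H(X+F)$ and $Y'=\mathcal H(X+F')$. Then
$$\|Y-X\|\le2\|F\|,\qquad\|Y-X-\mathcal P(F)\|\lesssim\|F\|^2,\qquad\|Y-Y'\|_F\le2\|F-F'\|_{(2r)} .$$

A gradient step with symmetric deviation term $E$ maps $Y$ to
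$$\Phi(Y,E)=(I+\mu M)Y(I+\mu M),\qquad M=X-Y+E .$$

**Lemma 2.4 (One step).** Let $Y\succeq0$ have rank at most $\rho$. Put $\Delta=X-Y$ and $\Delta_+=X-\Phi(Y,E)$, and assume that $\|\Delta\|$, $\|E\|$ and $\mu\kappa$ are at most $c_0$. Then:

(a) $\Delta_+=(\mathcal I-\mu\mathcal K)\Delta+\mu W$, where $\|W\|_F\lesssim(\|\Delta\|+\|E\|)\|\Delta\|_F+\kappa\|E\|_{(2r)}$.

(b) $\|\Delta_+P\|\le(1-\mu)\|\Delta P\|+C\mu(\|\Delta\|^2+\kappa\|E\|)$.

(c) If $(Y',E')$ satisfies the same assumptions, then
$$\|\Phi(Y,E)-\Phi(Y',E')\|_F\le(1-\mu/8)\|Y-Y'\|_F+C\mu\kappa\|E-E'\|_{(2r)} .$$

We also use [10, Lemma 5.4]: for $U,V\in\mathbb R^{d\times r}$ with $V$ of rank $r$,
$$\operatorname{dist}^2(U,V)\le\frac{\|UU^\top-VV^\top\|_F^2}{2(\sqrt2-1)\sigma_r(V)^2}. \tag{4}$$

## 3 Proof ideas

### 3.1 A spike in the deviation term

When $\zeta$ is small, Lemmas 2.1 and 2.3 give
$$\|\mathcal E(\Delta_0)\|\lesssim\delta\|\Delta_0\|_F\lesssim\delta\sqrt r\,\|\Delta_0\|\lesssim S. \tag{5}$$
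This explains Theorem 1.5. For Gaussian measurements, the analysis of [9] shows that (5) is wasteful. We show that it is attained in our models.

To first order, $\Delta_0=-\mathcal P\mathcal E(X_\star)$, so $\mathcal E(\Delta_0)$ is a double sum over the samples. Its diagonal terms contain the squared weights. The weights have conditional mean one, but their squares are correlated with $g_ih_i$.

To make this precise, put $w_i=\omega_i$ in Model I and $w_i=(1+s_i)\omega_i$ in Model II. Define the self-adjoint operator
$$\mathcal D(Z)=\frac1m\sum_{i=1}^mw_i\langle G_i,Z\rangle G_i-Z .$$
In Model I, $\mathcal D=\mathcal E$. In both models, $0\le w_i\le4$ and $\mathbb E[w_i\mid G_i]=1$. The variables $g_i,h_i$ are independent standard Gaussians, so $\mathbb E[g_ih_i\mathbf 1\{g_ih_i>0\}]=1/\pi$. Hence
$$\beta:=\mathbb E[w_i^2g_ih_i]=\begin{cases}\varepsilon^2/\pi&\text{in Model I},\\2\varepsilon^2/\pi&\text{in Model II}.\end{cases}$$
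Note also that $\kappa\sqrt r/2\le\|X_\circ\|_F\le\kappa\sqrt r$.

**Lemma 3.1.** Let $m\ge rd$, and let $\Pi$ be the orthogonal projection onto a fixed subspace of $\mathcal S^d$ of dimension $k\le rd$. With probability at least $1-Ce^{-d}$,
$$\Big\|\mathcal D\Pi\mathcal D(X_\circ)-\frac{\beta k\|X_\circ\|_F}{m}\,vv^\top\Big\|\lesssim\frac S{\sqrt r}.$$

*Proof.* Put $\hat X=X_\circ/\|X_\circ\|_F$ and fix a unit vector $u$. Let $Z_1=\mathcal D(uu^\top)$ and $Z_2=\mathcal D(\hat X)$. Let $\Gamma$ project onto the orthogonal complement of $\operatorname{span}\{uu^\top,vv^\top,\hat X\}$. Then
$$\Gamma Z_1=\sum_ip_i\Gamma G_i,\qquad\Gamma Z_2=\sum_iq_i\Gamma G_i,\qquad p_i=\frac{w_i\langle G_i,uu^\top\rangle}m,\qquad q_i=\frac{w_ih_i}m .$$
The pair $(p,q)$ is independent of $(\Gamma G_i)_i$. Each estimate below follows from Bernstein's inequality and fails with probability at most $Ce^{-4d}$.

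First, the coordinates of $Z_1,Z_2$ in the span above are averages of centered sub-exponential variables. Therefore
$$\|(\mathcal I-\Gamma)Z_j\|_F\lesssim\sqrt{d/m},\qquad j=1,2 .$$

Second, $\|p\|_2^2,\|q\|_2^2\lesssim1/m$, and
$$m\langle p,q\rangle=\beta\langle u,v\rangle^2+\mathbb E[w_1^2h_1^2]\,u^\top\hat Xu+O(\sqrt{d/m})=\beta\langle u,v\rangle^2+O(r^{-1/2}).$$
Here we used $\|\hat X\|\le2/\sqrt r$.

Third, condition on $(p,q)$ and let $z\in\{p,q,p+q\}$. The sum $\sum_iz_i\Gamma G_i$ is $\|z\|_2$ times a standard Gaussian on the range of $\Gamma$. The operator $\Gamma\Pi\Gamma$ has eigenvalues in $[0,1]$, rank at most $k$, and trace at least $k-3$. Thus
$$\Big\|\Pi\sum_iz_i\Gamma G_i\Big\|_F^2=\|z\|_2^2\big(k+O(\sqrt r\,d)\big).$$
In particular, $\|\Pi\Gamma Z_j\|_F\lesssim\delta$.

Polarizing the third estimate and adding the terms controlled by the first, we obtain
$$u^\top\mathcal D\Pi\mathcal D(\hat X)u=\langle Z_1,\Pi Z_2\rangle=k\langle p,q\rangle+O\Big(\frac{\sqrt r\,d}m\Big)=\frac{\beta k}m\langle u,v\rangle^2+O\Big(\frac{\sqrt r\,d}m\Big).$$
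Take a union bound over a $1/4$-net of the sphere with at most $9^d$ points. The spectral norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net. Multiplying by $\|X_\circ\|_F$ finishes the proof. ∎

### 3.2 Virtual sequences in Model II

For Theorem 1.3 we must follow the spike for a long time, and we must exclude further spikes in other directions. We do this with the virtual sequences of [9], applied on $v^\perp$.

Identify symmetric matrices $Z$ satisfying $Zv=0$ with matrices on $v^\perp$. Let $G_i^\circ$, $\mathcal E_\circ(Z)$ and $N$ be the compressions to $v^\perp$ of $G_i$, $\mathcal D(Z)$ and $\mathcal D(vv^\top)$. Put $b=\frac1m\sum_iw_ig_i^2$.

If $s_i=1$, then $A_i=\sqrt{w_i}(g_ivv^\top+G_i^\circ)$. If $s_i=-1$, then $w_i=0$ and $A_i$ is orthogonal to every matrix $zvv^\top+Z$ with $Zv=0$. Consequently,
$$\mathcal A^*\mathcal A(zvv^\top+Z)=(bz+\langle N,Z\rangle)vv^\top+Z+\mathcal E_\circ(Z)+zN. \tag{6}$$
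Suppose that $Y_0=x_0vv^\top+Y_0^\circ$ is block diagonal. Then so is every $Y_t=x_tvv^\top+Y_t^\circ$. With $\Delta_t^\circ=X_\circ-Y_t^\circ$, the iteration becomes
$$x_{t+1}=\big(1+\mu b(1-x_t)+\mu\langle N,\Delta_t^\circ\rangle\big)^2x_t, \tag{7}$$
$$Y_{t+1}^\circ=\Phi(Y_t^\circ,E_t),\qquad E_t=\mathcal E_\circ(\Delta_t^\circ)+(1-x_t)N. \tag{8}$$
Here and in Section 4.2, the notation of Section 2.2 refers to $X=X_\circ$ on $v^\perp$, with $\rho=r-1$.

By (6), $\mathcal E_\circ(Z)$ and $N$ are also compressions of $\mathcal E(Z)$ and $\mathcal E(vv^\top)$. On the event of Lemma 2.1, we therefore have
$$0\le b\le2,\qquad\|N\|\lesssim\delta/\sqrt r,\qquad\|\mathcal E_\circ(Z)\|_{(2r)}\lesssim\delta\|Z\|_F\quad(\operatorname{rank}Z\le4r). \tag{9}$$

Let $\mathcal N$ be a $1/4$-net of the unit sphere of $v^\perp$ with $|\mathcal N|\le9^d$. For $u\in\mathcal N$, put $\Pi_uZ=Z-\langle Z,uu^\top\rangle uu^\top$ and $\mathcal E_u=\Pi_u\mathcal E_\circ\Pi_u$. Define
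$$Y_0^u=\mathcal H(X_\circ+\mathcal E_u(X_\circ)),\qquad \Delta_t^u=X_\circ-Y_t^u,\qquad E_t^u=\mathcal E_u(\Delta_t^u),\qquad Y_{t+1}^u=\Phi(Y_t^u,E_t^u).$$

**Lemma 3.2.** Let $m\ge Crd$. With probability at least $1-Ce^{-d}$, for all $u\in\mathcal N$ and all $Z\in\{X_\circ\}\cup\{\Delta_t^u:t\le d\,6^d\}$,
$$\|(\mathcal E_\circ-\mathcal E_u)(Z)\|_{(2r)}\lesssim\delta\|Z\| .$$

*Proof.* Put $\xi_i=\langle G_i^\circ,uu^\top\rangle$. Then
$$(\mathcal E_\circ-\mathcal E_u)(Z)=\langle Z,uu^\top\rangle\mathcal E_\circ(uu^\top)+\Big(\frac1m\sum_iw_i\xi_i\langle G_i^\circ,\Pi_uZ\rangle\Big)uu^\top .$$
The first term is controlled by (9).

The variable $g_i$ is symmetric and independent of $G_i^\circ$, while $h_i$ is a function of $G_i^\circ$. So the sign of $g_ih_i$, and hence $w_i$, is independent of $G_i^\circ$. It follows that $(\xi_i)_i$ is independent of $(w_i,\Pi_uG_i^\circ)_i$.

The latter variables determine $Z$. Given them, the scalar in parentheses is a centered Gaussian of variance at most $\frac4m\|\mathcal A(\Pi_uZ)\|_2^2$. With probability at least $1-2e^{-10d}$, its modulus is at most $C\sqrt{d/m}\,\|\mathcal A(\Pi_uZ)\|_2$. By (3), this is $O(\delta\|Z\|)$. A union bound over $u$ and $t$ completes the proof. ∎

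## 4 Proof of the main results

### 4.1 Proof of Theorem 1.2

Here $\zeta=\delta$ and $S=\delta^2\sqrt r$. Taking $C_\varepsilon$ large makes $\delta$ as small, and $S$, $\mu S$ and $r\ge S^2$ as large, as we need in terms of $\varepsilon$.

Let $\mathcal P$ be the tangent projection at $X_\star$. Its rank $k=rd-r(r-1)/2$ lies in $[rd/2,rd]$. We work on the events of Lemma 2.1 and of Lemma 3.1 with $\Pi=\mathcal P$. Set
$$\lambda=\beta k\|X_\circ\|_F/m\asymp\varepsilon^2S .$$

**Step 1: The spike at the initialization.** By Lemma 2.3, $\|\Delta_0\|\lesssim\delta$ and
$$\Delta_0=-\mathcal P\mathcal E(X_\circ)-\mathcal P\mathcal E(vv^\top)+Z,\qquad\operatorname{rank}Z\le4r,\qquad\|Z\|_F\lesssim\delta^2\sqrt r .$$
Moreover, $\|\mathcal P\mathcal E(vv^\top)\|_F\lesssim\delta$ by (3). Applying $\mathcal E$ and using Lemma 3.1 and (3), we get
$$\|\mathcal E(\Delta_0)+\lambda vv^\top\|\lesssim S/\sqrt r+\delta^2+\delta^3\sqrt r\lesssim\delta S .$$
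Write the iteration as
$$U_{t+1}=-\mu(\lambda vv^\top+Y_t-R_t)U_t,\qquad R_t=\mu^{-1}I+X_\star+\mathcal E(\Delta_t)+\lambda vv^\top. \tag{10}$$
For large $C_\varepsilon$, it follows that
$$\|R_t\|\le\lambda/100+\|\mathcal E(Y_t-Y_0)\|. \tag{11}$$

**Step 2: Growth of the spectral norm.** Put $a_t=\|U_t\|^2$, so that $a_0\in[1/2,2]$. We claim that, as long as $a_0,\dots,a_t\le r^2$,
$$\|R_t\|\le\frac{\lambda+a_t}{100},\qquad\sqrt{a_{t+1}}\ge\frac{\mu(\lambda+a_t)}{50}\sqrt{a_t}. \tag{12}$$
Assume (12) for all indices below $t$. Then $a_0,\dots,a_t$ is increasing.

The first inequality follows from (11) if $t=0$. If $t\ge1$, then
$$a_t\ge(\mu\lambda/100)^{2t}\ge200^{20t}. \tag{13}$$
Let $H_j=U_j-U_0$ and $k_j=\|H_j\|_F/\sqrt{a_j}$. Since $Y_j-Y_0=U_jH_j^\top+H_jU_0^\top$, inequality (3) gives
$$\|M_jU_j\|_F\le2\sqrt{a_j}\,\|\Delta_j\|_F\le2\sqrt{a_j}\,(\|\Delta_0\|_F+2a_jk_j).$$
Thus, for $j<t$,
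$$k_{j+1}\le\frac{50\,(k_j+4\mu a_jk_j+2\mu\|\Delta_0\|_F)}{\mu(\lambda+a_j)}\le200k_j+\frac{100\|\Delta_0\|_F}\lambda .$$
As $k_0=0$, we obtain $k_t\le200^t\|\Delta_0\|_F/\lambda\lesssim200^t/(\varepsilon^2\delta)$.

Now use the nuclear norm bound in (2), together with $\|Y_t-Y_0\|_*\le2\|U_0\|_F\|H_t\|_F+\|H_t\|_F^2$. This gives
$$\frac{\|\mathcal E(Y_t-Y_0)\|}{a_t}\lesssim\frac{\delta k_t}{\sqrt{a_t}}+\frac{\delta k_t^2}{\sqrt r}\lesssim\varepsilon^{-4}\Big(\frac{200^t}{\sqrt{a_t}}+\frac{200^{2t}}{\delta\sqrt r}\Big).$$
By (13), the first fraction in parentheses is at most $a_t^{-9/20}\le(\mu\lambda/100)^{-1/2}$. The second is at most $S^{-1/2}$, because $200^{2t}\le a_t^{1/10}\le r^{1/5}$ and $\delta\sqrt r=\sqrt S\,r^{1/4}$. Hence $\|\mathcal E(Y_t-Y_0)\|\le a_t/100$ for large $C_\varepsilon$. With (11), this proves the first inequality in (12).

For the second inequality, suppose first that $a_t\ge\lambda/20$. Let $u$ be a top left singular vector of $U_t$. Then
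$$u^\top(\lambda vv^\top+Y_t-R_t)u\ge a_t-\frac{\lambda+a_t}{100}\ge\frac{\lambda+a_t}{50},$$
and the claim follows from (10).

Suppose next that $a_t<\lambda/20$. Then $\|Y_j-R_j\|\le\lambda/10$ for all $j\le t$. Whenever $\|v^\top U_j\|_2\ge\sqrt{a_j}/2$, equation (10) gives
$$\|v^\top U_{j+1}\|_2\ge0.4\mu\lambda\sqrt{a_j},\qquad\|(I-vv^\top)U_{j+1}\|\le0.1\mu\lambda\sqrt{a_j}.$$
These two bounds imply $\|v^\top U_{j+1}\|_2\ge\sqrt{a_{j+1}}/2$. The condition holds at $j=0$, since $\|\Delta_0\|\lesssim\delta$, so it holds at $j=t$. Therefore $\sqrt{a_{t+1}}\ge0.4\mu\lambda\sqrt{a_t}$, which completes the proof of (12).

**Step 3: Escape to infinity.** By (12), some iterate satisfies $\operatorname{tr}Y_t\ge a_t>r^2$. For any iterate with $\operatorname{tr}Y_t>r^2$, we have $\|Y_t\|_F\ge\operatorname{tr}Y_t/\sqrt r\ge r\|X_\star\|_F$. By (3),
$$\langle M_t,Y_t\rangle=\langle\mathcal A(X_\star),\mathcal A(Y_t)\rangle-\|\mathcal A(Y_t)\|_2^2\le-\tfrac12\|Y_t\|_F^2\le-\tfrac r2\operatorname{tr}Y_t .$$
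Since $\mu r\ge\mu S\ge6$, it follows that
$$\langle U_{t+1},U_t\rangle=\operatorname{tr}Y_t+\mu\langle M_t,Y_t\rangle\le-2\|U_t\|_F^2 .$$
Thus $\|U_t\|_F$ at least doubles at every subsequent step. ∎

### 4.2 Proof of Theorem 1.3

We first choose $\varepsilon$ small in terms of $B$, then $c_B$ as a small multiple of $\varepsilon^2$, and finally $C_B$ large. Put
$$\gamma=\sqrt\zeta,\qquad\eta=\gamma+r^{-1/2},\qquad q=1-\mu/10,\qquad T=c_BS/\mu .$$
Since $\sqrt r\ge S\ge C_B$, we can make $\eta/\varepsilon^2$ as small as we need. Also $\delta\le\zeta\le\gamma$ and $T\le d\,6^d$.

On the tangent space at $X_\circ$, the eigenvalues of $\mathcal K$ belong to $\{1,2,\kappa,\kappa+1,2\kappa\}$. Let $\Pi_\ell$ project onto the eigenspace for $\ell$. We work on the events of Lemmas 2.1 and 3.2, and of Lemma 3.1 for each $\Pi_\ell$.

We prove by induction that, for all $t\le T$,
$$x_t\le2,\qquad\|\Delta_t^\circ P\|\le\gamma,\qquad\max_{u\in\mathcal N}\|Y_t^\circ-Y_t^u\|_F\le\gamma. \tag{14}$$

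**Step 1: Spectral initialization.** By (6) and (2), the matrix $\mathcal A^*(y)$ is block diagonal and lies within $C\zeta$ of $X_\star$ in spectral norm. By Weyl's inequality, $Y_0$ is block diagonal, with $x_0\le2$ and
$$Y_0^\circ=\mathcal H(X_\circ+F),\qquad F=\mathcal E_\circ(X_\circ)+N,\qquad\|F\|\lesssim\zeta .$$
Lemma 3.2 and (9) give $\|F-\mathcal E_u(X_\circ)\|_{(2r)}\lesssim\zeta$. Lemma 2.3 now yields (14) for $t=0$, as well as
$$\|\Delta_0^\circ\|_F\lesssim\zeta\sqrt r,\qquad\|\mathcal P(\Delta_0^\circ+\mathcal E_\circ(X_\circ))\|_F\lesssim\zeta^2\sqrt r+\delta. \tag{15}$$

In the remaining steps, let $1\le n\le T$ and assume (14) for all $t<n$.

**Step 2: There is no spike on $v^\perp$.** For $t<n$, Lemma 2.2 gives $\|\Delta_t^\circ\|\le3\gamma$, and hence $\|\Delta_t^u\|\le4\gamma$. We have
$$E_t-E_t^u=\mathcal E_\circ(Y_t^u-Y_t^\circ)+(\mathcal E_\circ-\mathcal E_u)(\Delta_t^u)+(1-x_t)N .$$
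By (9) and Lemma 3.2, $\|E_t-E_t^u\|_{(2r)}\lesssim\delta$. Since $u^\top E_t^uu=0$, it follows that
$$\|E_t\|\le2\max_{u\in\mathcal N}|u^\top E_tu|\lesssim\delta,$$
and then also $\|E_t^u\|\lesssim\delta$. Parts (b) and (c) of Lemma 2.4 give
$$\|\Delta_{t+1}^\circ P\|\le(1-\mu)\gamma+C\mu\zeta\le\gamma,\qquad\|Y_{t+1}^\circ-Y_{t+1}^u\|_F\le(1-\mu/8)\gamma+C\mu\zeta\le\gamma .$$
This proves the last two parts of (14) at time $n$.

**Step 3: Linearization.** Put $f_t=\|\Delta_t^\circ\|_F$, so that $\|E_t\|_{(2r)}\lesssim\delta(f_t+1)$. Lemma 2.4(c) with $(Y',E')=(X_\circ,0)$ gives $f_{t+1}\le qf_t+C\mu\zeta$. Therefore
$$f_t\lesssim\zeta(\sqrt r\,q^t+1).$$
The remainder $W_t$ in Lemma 2.4(a) thus satisfies $\|W_t\|_F\lesssim\gamma(\zeta\sqrt r\,q^t+1)$. By Lemma 2.2, the same bound holds for $\|(\mathcal I-\mathcal P)\Delta_t^\circ\|_F$.

Define $Z_t=\Delta_t^\circ+(\mathcal I-\mu\mathcal K)^t\mathcal P\mathcal E_\circ(X_\circ)$. Since $\mathcal P$ commutes with $\mathcal K$,
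$$Z_t=(\mathcal I-\mathcal P)\Delta_t^\circ+(\mathcal I-\mu\mathcal K)^t\mathcal P(\Delta_0^\circ+\mathcal E_\circ(X_\circ))+\mu\sum_{j<t}(\mathcal I-\mu\mathcal K)^{t-1-j}\mathcal PW_j .$$
On the tangent space, $\mathcal I-\mu\mathcal K$ has norm at most $1-\mu$. Moreover, $\mu\sum_{j<t}(1-\mu)^{t-1-j}q^j\le2q^t$. With (15), we obtain
$$\|Z_t\|_F\lesssim\gamma(\zeta\sqrt r\,q^t+1).$$
As $\operatorname{rank}Z_t\le4r$, inequality (9) gives $|\langle N,Z_t\rangle|\le C\gamma Sq^t+1$.

**Step 4: The spike persists.** We have $\langle N,\Pi_\ell\mathcal E_\circ(X_\circ)\rangle=v^\top\mathcal D\Pi_\ell\mathcal D(X_\circ)v$. Lemma 3.1 and Step 3 therefore show that, for $t<n$,
$$\big|\langle N,\Delta_t^\circ\rangle+\Lambda_t\big|\le C\eta Sq^t+1,\qquad\Lambda_t:=\frac{\beta\|X_\circ\|_F}m\sum_\ell(1-\mu\ell)^t\operatorname{rank}\Pi_\ell. \tag{16}$$
The matrix $X_\circ$ has at least $k=\lceil r/2\rceil-1\ge r/3$ eigenvalues equal to $1$, and its kernel in $v^\perp$ has dimension $d-r$. The eigenspaces with $\ell\le2$ thus have total dimension at least $k(d-r)+k(k+1)/2\ge rd/18$. Hence
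$$c\varepsilon^2S(1-2\mu)^t\le\Lambda_t\le C\varepsilon^2S. \tag{17}$$

In particular, $\mu|\langle N,\Delta_t^\circ\rangle|\le C\varepsilon^2B+\mu\le1/2$ by the choice of $\varepsilon$. Since $|b(1-x_t)|\le2$, the factor that is squared in (7) is nonnegative. Consequently,
$$x_{t+1}\le x_t\exp\big(4\mu+2\mu\langle N,\Delta_t^\circ\rangle\big).$$
We multiply these inequalities over $t<n$ and use (16), (17) and the bounds
$$\mu\sum_{t<n}(1-2\mu)^t\ge0.4\min\{\mu n,1\},\qquad\mu\sum_{t<n}q^t\le10\min\{\mu n,1\}.$$
Because $\eta/\varepsilon^2$ is small, there is an absolute constant $c_1\in(0,1)$ such that
$$x_n\le2\exp\big(6\mu n-c_1\varepsilon^2S\min\{\mu n,1\}\big).$$
Choose $c_B=c_1\varepsilon^2/7$ and $C_B\ge1/c_B$. Then $\mu n\le c_BS\min\{\mu n,1\}$ for all $n\le T$, so
$$x_n\le2\exp(-c_BS\min\{\mu n,1\}).$$
This closes the induction and proves the theorem. ∎

### 4.3 Proof of Theorem 1.5

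By assumption, $\zeta$, $S$ and $\mu\kappa$ are sufficiently small constants. We work on the event of Lemma 2.1, on which $\|\Delta_0\|\lesssim\zeta$ by Lemma 2.3.

We compare $U_t$ with the population iterates
$$\bar U_0=U_0,\qquad\bar U_{t+1}=(I+\mu\bar\Delta_t)\bar U_t,\qquad\bar\Delta_t=X_\star-\bar U_t\bar U_t^\top .$$
Let $P$ project onto the range of $X_\star$. By Lemma 2.4(b) with $E=0$ and Lemma 2.2, $\|\bar\Delta_tP\|$ is nonincreasing. Hence $\|\bar\Delta_t\|\lesssim\zeta$ for all $t$.

We prove by induction that
$$\operatorname{dist}(U_t,\bar U_t)\le1/100,\qquad\|\mathcal A(\Delta_t)\|_2^2\le(1-\mu/2)^t\|\mathcal A(\Delta_0)\|_2^2. \tag{18}$$
Assume (18) at time $t$. We drop this index and put $E=\mathcal E(\Delta)$. Then
$$\|U\|^2\le2\kappa,\qquad\sigma_r(PU)\ge0.9,\qquad\|P^\perp U\|\le0.1,\qquad\|E\|_{(2r)}\lesssim\delta\|\Delta_0\|_F\lesssim S. \tag{19}$$

**Distance to the population iterates.** Let $H=U-\bar UO$ attain the distance, and let $D=UU^\top-\bar U\bar U^\top$. By (4), $\|H\|_F^2\le2\|D\|_F^2$. Together with $\|H\|_F\le1/100$, this gives $\|HH^\top\|_F\le\|D\|_F/10$. We have
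$$H_+:=U_{t+1}-\bar U_{t+1}O=H+\mu\big((E-D)U+\bar\Delta H\big),\qquad UH^\top+HU^\top=D+HH^\top .$$
Expanding the square yields
$$\begin{aligned}\|H_+\|_F^2&\le\|H\|_F^2+\mu\langle E-D,D+HH^\top\rangle+C\mu\zeta\|D\|_F^2+C\mu^2\kappa(\|D\|_F^2+S^2)\\&\le\|H\|_F^2-\tfrac\mu2\|D\|_F^2+C\mu S^2\\&\le(1-\mu/4)\|H\|_F^2+C\mu S^2 .\end{aligned}$$
Since $S$ is small, the first part of (18) holds at time $t+1$.

**Decay of the loss.** Let $Q$ project onto the range of $U$. The projections $P$ and $Q$ have equal rank, so (19) gives $\|Q^\perp P\|=\|P^\perp Q\|\le1/9$. Since $Q^\perp\Delta Q^\perp=Q^\perp P\Delta Q^\perp$, we get
$$\|\Delta\|_F^2\le2\|\Delta Q\|_F^2+\|\Delta\|_F^2/81 .$$
Thus $\|\Delta Q\|_F\ge0.7\|\Delta\|_F$. The negative gradient $V=MU$ therefore satisfies
$$\|V\|_F\ge(0.63-C\delta\sqrt\kappa)\|\Delta\|_F\ge\tfrac12\|\mathcal A(\Delta)\|_2 .$$
Put $Z=Y_{t+1}-Y_t=\mu(VU^\top+UV^\top)+\mu^2VV^\top$. As $\|M\|\lesssim\kappa$, we have $\|Z\|_F\lesssim\mu\sqrt\kappa\|V\|_F$ and $\langle M,Z\rangle\ge(2-C\mu\kappa)\mu\|V\|_F^2$. Hence
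$$\|\mathcal A(\Delta_{t+1})\|_2^2=\|\mathcal A(\Delta)\|_2^2-2\langle M,Z\rangle+\|\mathcal A(Z)\|_2^2\le\|\mathcal A(\Delta)\|_2^2-2\mu\|V\|_F^2 .$$
This gives the second part of (18) at time $t+1$.

The first conclusion of the theorem follows from (19). By (3), (4) and (18), $\operatorname{dist}^2(U_t,U_\star)\lesssim\zeta^2r(1-\mu/2)^t$, which gives the second. ∎

### 4.4 Proof of Proposition 1.4 and Corollary 1.6

*Proof of Proposition 1.4.* Put $L=\|X_\star\|_F\sqrt{d/m}$. The assumption on $m$ ensures that $L\ge20$. By (6), $v$ is an eigenvector of $\mathcal A^*(y)$, with eigenvalue
$$z=\frac1m\sum_iw_ig_i\langle G_i,X_\star\rangle,\qquad\mathbb Ez=1 .$$
By Bernstein's inequality, with probability at least $1-Ce^{-c\min\{m,d\}}$,
$$|z|\le1+\frac L{10}<\frac L4,\qquad\tau^2:=\frac1{m^2}\sum_iw_i^2\langle G_i,X_\star\rangle^2\ge\frac{\|X_\star\|_F^2}{2m}.$$

Condition on the signs and on the diagonals of the $G_i$. The submatrix of $\mathcal A^*(y)$ with rows $r+1,\dots,2r$ and columns $2r+1,\dots,d$ then has independent $\mathcal N(0,\tau^2/2)$ entries. For $n\ge r$, an $r\times n$ standard Gaussian matrix has $\sigma_r\ge\sqrt n-\sqrt r-t$ with probability at least $1-2e^{-t^2/2}$ [11, Corollary 5.35]. Since $d\ge16r$, with probability at least $1-2e^{-cd}$,
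$$\sigma_r(\mathcal A^*(y))\ge\frac{\tau\sqrt d}{2\sqrt2}\ge\frac L4>|z| .$$
The $r$ selected eigenvectors are therefore orthogonal to $v$. So $Y_0$ is block diagonal with $x_0=0$, and (7) gives $x_t=0$ for all $t$. ∎

*Proof of Corollary 1.6.* The upper bound is Theorem 1.5. Proposition 1.4 gives the lower bound $c\kappa^2rd$ for both criteria.

Next, apply Theorem 1.3 with $B=1$ and $\mu=\min\{c/\kappa,1/S\}$. Choose $m$ so that $S$ is a large constant. At $t=\lfloor c_BS/\mu\rfloor$, the first conclusion of Theorem 1.5 fails. If we instead choose $S$ to be a large multiple of $\log r$, then (1) fails at this time, because
$$\operatorname{dist}(U_t,U_\star)\ge1-\sqrt{x_t}\ge1/2 .$$
For either choice, the theorem applies when $m\ge C_B\kappa^2rd$. In that case $\kappa,S\le\sqrt d$, so the condition $\mu\ge6^{-d}$ holds. If $m<C_B\kappa^2rd$, the desired bound already follows from Proposition 1.4.

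Finally, Theorem 1.2 with $\varepsilon=1/2$ and $\mu=c$ gives the term $r^{3/2}d$ for large $r$. For bounded $r$, this term is dominated by $\kappa^2rd$. ∎

## 5 Discussions

The guarantee of [9] depends on more than isotropy and sub-Gaussian tails. Under these two assumptions alone, the quadratic rank dependence can be lowered to $r^{3/2}$ and no further.

**Which distributions allow a linear rate?** Our laws are built for a given ground truth, and the entries within each measurement matrix are dependent. The spike arises because the size of a measurement on the tangent space fluctuates together with two of its coordinates. The lower bounds therefore do not apply to matrices with independent entries or to orthogonally invariant laws.

**Other algorithms.** We have analyzed a constant step size and a single spectral initialization. The first deviation term $\mathcal E(\Delta_0)$ is the same for every method started from that initialization. We have not determined how the spike affects the preconditioned methods of [2, 7] or step sizes that vary over time.

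## Appendix A: Proofs of the preliminary lemmas

### A.1 Proof of Lemma 2.1

For a fixed unit vector $u$, the quantity $u^\top\mathcal E(X_\star)u$ is an average of centered variables with sub-exponential norm $O(\|X_\star\|_F)$. Bernstein's inequality and a $1/4$-net give $\|\mathcal E(X_\star)\|\lesssim\|X_\star\|_F\sqrt{d/m}\le\zeta$.

For the other claims we use the matrix deviation inequality [12, Theorem 9.1.1 and Exercise 9.1.8]. It states that, for a subset $\mathcal T$ of the Frobenius unit sphere, with probability at least $1-2e^{-d}$,
$$\sup_{Z\in\mathcal T}\big|\|\mathcal A(Z)\|_2-1\big|\lesssim\frac{\mathbb E\sup_{Z\in\mathcal T}\langle G,Z\rangle+\sqrt d}{\sqrt m},$$
where $G$ is a GOE matrix. For the matrices of rank at most $k$, the expectation is at most $\sqrt k\,\mathbb E\|G\|\lesssim\sqrt{kd}$.

Apply this with $k=2$ and $k=6r$. By polarization,
$$|\langle\mathcal E(Z),W\rangle|\lesssim\sqrt{kd/m}\,\|Z\|_F\|W\|_F$$
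for symmetric $Z,W$ with $\operatorname{rank}Z+\operatorname{rank}W\le k$. The case $k=6r$ gives (3). The case $k=2$, summed over the eigendecomposition of $Z$, gives the second bound in (2). ∎

### A.2 Proof of Lemma 2.2

Use the block decomposition given by $Q$ and $Q^\perp$. We have $Y'_{11}\succeq I/2$. Since $\operatorname{rank}Y'\le\operatorname{rank}Q$, the Schur complement of $Y'_{11}$ in $Y'$ vanishes. Hence
$$D_{22}=-D_{21}(Y'_{11})^{-1}D_{12},$$
which gives the three bounds on $D_\perp$. The last two claims follow from $\|D\|\le2\|DQ\|+\|D_\perp\|$ and $\|D\|_F^2\le2\|DQ\|_F^2+\|D_\perp\|_F^2$. ∎

### A.3 Proof of Lemma 2.3

Put $R=X+F-Y$. By Weyl's inequality, the retained eigenvalues are at least $1-c_0$, and $\|R\|\le\|F\|$. Moreover, $RY=0$. The first claim follows from $Y-X=F-R$.

Since $RX=R(X-Y)$, we have $\|RP\|\le2\|F\|^2$. The second claim now follows from Lemma 2.2 and the identity
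$$Y-X-\mathcal P(F)=-\mathcal P(R)+P^\perp(Y-X)P^\perp .$$

For the third claim, define $R'$ in the same way and put $D=Y-Y'=F-F'-R+R'$. The matrix $R$ is supported on the kernel of $Y$, so the nuclear norm bound of Lemma 2.2 gives $|\langle R,D\rangle|\le2c_0\|D\|_F^2$. The same holds for $R'$. Therefore
$$\|D\|_F^2\le\|F-F'\|_{(2r)}\|D\|_F+4c_0\|D\|_F^2,$$
and the claim follows. ∎

### A.4 Proof of Lemma 2.4

Expanding $\Phi$ with $Y=X-\Delta$ gives the identity in (a), with
$$W=2\Delta^2-EY-YE-\mu MYM .$$
The Frobenius bound follows from $\|Y\|\le2\kappa$, $\|M\|\le\|\Delta\|+\|E\|$ and $\mu\kappa\le c_0$. The same facts give $\|W\|\lesssim\|\Delta\|^2+\kappa\|E\|$.

Part (b) then follows from the identity
$$[(\mathcal I-\mu\mathcal K)\Delta]P=\tfrac12(I-2\mu X)\Delta P+\tfrac12\Delta P(P-2\mu X),$$
because $\|I-2\mu X\|\le1$ and $\|P-2\mu X\|\le1-2\mu$.

For (c), put $D=Y-Y'$, so that $M-M'=-D+(E-E')$. We use
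$$MY-M'Y'=(M-M')Y+M'D,$$
$$MYM-M'Y'M'=(M-M')YM+M'Y(M-M')+M'DM' .$$
These identities give
$$\big\|\Phi(Y,E)-\Phi(Y',E')-[D-\mu(DY+YD)]\big\|_F\le Cc_0\mu\|D\|_F+C\mu\kappa\|E-E'\|_{(2r)} .$$
The operator $Z\mapsto\mu(ZY+YZ)$ has spectrum in $[0,1]$. If $Q$ projects onto the range of $Y$, it follows that
$$\|D-\mu(DY+YD)\|_F^2\le\|D\|_F^2-2\mu\operatorname{tr}(DYD)\le\|D\|_F^2-\tfrac32\mu\|DQ\|_F^2\le(1-\mu/2)\|D\|_F^2 .$$
The last step uses Lemma 2.2. Taking square roots and choosing $c_0$ so that $Cc_0\le1/8$ proves (c). ∎
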